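\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\medskip\noindent{\it Proof. }}{\hfill$\square$\medskip}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\blkdiag}{blkdiag}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{\huge A Sharp Condition for Semiglobal Output Feedback Stabilization of Strongly Minimum-Phase MIMO Normal Forms with Arbitrary Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note determines when the strong minimum-phase property guarantees semiglobal output feedback stabilizability for square invertible nonlinear systems, given in a global normal form with arbitrary state-dependent multipliers. The guarantee can fail: a six-dimensional polynomial system of this kind has an open set of states from which no input produces a bounded trajectory. Let $q$ be the smallest chain length larger than one. Fix the chain lengths and the gains in the dissipation inequality of the internal dynamics. We prove that all strongly and locally exponentially minimum-phase systems with these data are stabilizable if and only if each gain $\gamma$ attached to a coordinate deeper than $q$ satisfies $\liminf_{s\to\infty}\gamma(s)/s=0$. No condition on the gains is needed for multipliers that are bounded uniformly in the internal state. In both cases the high-frequency gain matrix need only be invertible, and semiglobal practical stability is achieved by a smooth periodic controller that depends only on the chain lengths and on bounds for the plant data. A timed hand-over to a linear controller, designed from the Jacobian linearization, makes the stability asymptotic.
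\end{abstract}

\section{Introduction}
A guiding principle of feedback design is that an invertible minimum-phase system can be stabilized from its output. For single-input single-output nonlinear systems in normal form, and for multi-input multi-output (MIMO) systems with a vector relative degree, high-gain and extended high-gain observers turn this principle into robust semiglobal designs \cite{TP95,FK,WIS-SCL}.

An invertible MIMO system \cite{Hirschorn,Singh} need not have a vector relative degree. In its normal form \cite{IsidoriBook}, the input of each chain of integrators also enters the longer chains, through coefficients called ``multipliers''. Much less is known about feedback design for such systems \cite{IsidoriTalk}, and the available output feedback results restrict the multipliers. They are constant in \cite{WIS-TAC}. In \cite{WIMS,Wu} they depend on the state in a special triangular way, and the zero dynamics is trivial. Wang and Kellett \cite{WK} recorded the case of non-constant multipliers and nontrivial zero dynamics as open. They solved it for strongly minimum-phase systems whose multipliers depend only on the output and whose high-frequency gain matrix stays close to a known constant matrix.

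The state feedback results are restricted as well. Backstepping designs \cite{SIT,XLiu} need structural conditions on the multipliers. Designs by inversion \cite{Liberzon}, recently strengthened in \cite{ZLiu}, need a globally regular inverse and a bound on the state in terms of output derivatives, as in output-input stability \cite{LMS}. For general multipliers, the strong minimum-phase property does not imply such a bound.

This note considers the setting of \cite{WK} with \emph{arbitrary} smooth multipliers and an \emph{arbitrary} invertible high-frequency gain matrix. Let $r_1\le\dots\le r_m$ be the chain lengths, and let $q$ be the smallest one that exceeds $1$. The results are as follows.
\begin{enumerate}
\item The strong (and locally exponential) minimum-phase property alone guarantees semiglobal output feedback stabilizability if and only if every $r_k$ equals $1$ or $r_m$ (Corollary~\ref{cor}). For all other chain lengths there are systems that no control of any kind can stabilize.
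\item For any chain lengths, we find exactly which gains in the dissipation inequality of the internal dynamics give the guarantee. Those attached to the first $q$ coordinates of each chain are arbitrary. Each of the others must be sublinear along some sequence tending to infinity (Theorem~\ref{th:sharp}).
\item If the multipliers are bounded uniformly in the internal state, all gains are allowed (Theorem~\ref{th:design}). This covers the plants of \cite{WK} without their assumption on the gain matrix, and all normal forms with trivial zero dynamics without any triangularity.
\end{enumerate}
In the positive cases, a periodic controller that uses no model beyond a priori bounds recovers the trajectories of an ``ideal'' state feedback to any accuracy. Exact convergence uses in addition an initialized timer and the Jacobian linearization of the plant.

The ideal feedback lets the chains act one at a time, through nested short pulses. The multipliers are thus felt only when their size is known in advance. The price is peaking \cite{SK}, and the pulses are arranged so that every sublinear function of the peaks has a small integral. This last idea is akin to the one behind the degeneracy of Sobolev spaces with exponent below one \cite{Peetre}. The ideal law is then estimated by alternating probing and control, as in \cite{Coron,ShimTeel}. Those works assume controllability and observability, whereas here controllability is the main issue and the internal state may be unobservable.

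{\bf Notations:} $|\cdot|$ is the maximum norm or the induced matrix norm, and an empty vector has norm zero. Smooth means $C^\infty$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are as in \cite{Khalil}. The pair $(A_d,B_d)$ describes a chain of $d$ integrators. The vectors $\mathbf e_1,\dots,\mathbf e_m$ form the standard basis of $\R^m$, and $\mathbf e_0=0$.

\section{Preliminaries}
We study systems in the multivariable normal form
\begin{equation}\label{plant}
\begin{aligned}
\dot x_0&=f_0(x_0,\xi,u),\\
\dot\xi_{k,j}&=\xi_{k,j+1}+\sum_{i:\,r_i\le j}\delta^i_{k,j+1}(x)\,v_i,\qquad 1\le j<r_k,\\
\dot\xi_{k,r_k}&=v_k,\qquad y_k=\xi_{k,1},\qquad 1\le k\le m,\\
v&=a(x)+b(x)u,
\end{aligned}
\end{equation}
with $1\le r_1\le\dots\le r_m$. Here $x_0\in\R^{n_0}$ with $n_0\ge0$, $\xi_k=\col(\xi_{k,1},\dots,\xi_{k,r_k})$, $\xi=\col(\xi_1,\dots,\xi_m)$, $x=\col(x_0,\xi)\in\R^n$ and $u,v,y\in\R^m$. All maps are smooth, $a(0)=0$, and $b(x)$ is invertible for every $x$. The form (\ref{plant}) is taken as given, and no completeness of vector fields is assumed. We collect the multipliers in a vector $\delta(x)$ and write the $\xi$-equations as
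\[
\dot\xi=\mathbf A\xi+\mathbf B(\delta(x))v,\qquad \mathbf A=\blkdiag(A_{r_1},\dots,A_{r_m}).
\]
Note that $v_i$ enters only chain $i$ and strictly longer chains. The systems of \cite{WK} are those in which $\delta$ depends only on $y$.

A \emph{gain} is a continuous nondecreasing function $\gamma:[0,\infty)\to[0,\infty)$ with $\gamma(0)=0$. The system is called strongly and locally exponentially minimum-phase if the following holds.

\begin{assumption}\label{ass}
There are a $C^1$, positive definite and radially unbounded function $V_0(x_0)$, a function $\beta\in\mathcal K_\infty$ and gains $\gamma_{k,j}$ such that, for all $(x,u)$,
\begin{equation}\label{iss}
\frac{\partial V_0}{\partial x_0}f_0(x_0,\xi,u)\le-\beta(|x_0|)+\sum_{k,j}\gamma_{k,j}(|\xi_{k,j}|).
\end{equation}
Moreover, the origin of $\dot x_0=f_0(x_0,0,0)$ is locally exponentially stable.
\end{assumption}

Inequality (\ref{iss}) is the input-to-state stability (ISS) inequality of \cite[Assumption 1]{WK}, with the gain split among the coordinates. It implies $f_0(0,0,u)=0$ for all $u$. Our notion of stabilizability follows \cite{TP94}.

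\begin{definition}\label{def:stab}
System (\ref{plant}) is \emph{semiglobally stabilizable by output feedback} if for every $R>0$ there are a smooth controller $\dot x_c=f_c(x_c,y)$, $u=h_c(x_c)$ and a state $x_c^\circ$ such that the origin of the closed loop is locally exponentially stable, with a domain of attraction containing $\{|x|\le R\}\times\{x_c^\circ\}$.
\end{definition}

Let
\[
q=\min\{r_k:\ r_k\ge2\},
\]
with $q=2$ if all $r_k$ equal $1$. Thus every chain has length $1$ or length at least $q$. The design works under either of two conditions.
\begin{itemize}
\item[(S)] $\displaystyle\liminf_{s\to\infty}\gamma_{k,j}(s)/s=0$ whenever $q<j\le r_k$.
\item[(B)] There is a nondecreasing $\rho:[0,\infty)\to[0,\infty)$ with $|\delta(x)|\le\rho(|\xi|)$ for all $x$.
\end{itemize}
Condition (S) places no restriction on the multipliers. Condition (B) places none on the gains, and it holds whenever $\delta$ does not depend on $x_0$.

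To express robustness, call a set $\mathcal P$ of systems (\ref{plant}) a \emph{uniform family} if its members have the same $n_0$ and chain lengths, they satisfy Assumption~\ref{ass} with the same $V_0,\beta,\gamma_{k,j}$, and the maps $f_0,a,b,b^{-1},\delta$ and each of their derivatives are bounded on each compact set uniformly over $\mathcal P$. For a family, (B) is understood with a common $\rho$. A single system satisfying Assumption~\ref{ass} is a uniform family, and so is the set of all such systems obeying given bounds of this kind.

\section{Observer and Control Design}

\subsection{The Ideal State Feedback}
We first regard the multipliers as unknown signals. A \emph{schedule} is a smooth matrix function $K(t)=\blkdiag(K_1(t),\dots,K_m(t))$ with $K_k(t)\in\R^{1\times r_k}$. Fix any nondecreasing $\rho:[0,\infty)\to[0,\infty)$. A \emph{trajectory} of the schedule is a solution, on a compact interval, of
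\begin{equation}\label{incl}
\dot\xi=\mathbf A\xi+\mathbf B(d(t))v,\qquad v=-K(t)\xi,\qquad |d(t)|\le\rho(|\xi(t)|),
\end{equation}
for some continuous $d$.

A sampled chain of integrators is controllable, so we can fix a row $c\in\R^{1\times(q-1)}$ such that
\begin{equation}\label{deadbeat}
\exp(A_{q-1})-\Big(\int_0^1\exp(A_{q-1}s)\,ds\Big)B_{q-1}c\quad\text{is nilpotent.}
\end{equation}
Introduce the coordinates
\[
z_{k,q}=\xi_{k,q}+c\col(\xi_{k,1},\dots,\xi_{k,q-1}),\qquad z_{k,j}=\xi_{k,j}\quad(j\ne q).
\]
With $\kappa=1+|c|$ we have $|z|\le\kappa|\xi|$ and $|\xi|\le\kappa|z|$. Call $z_{k,j}$ \emph{slow} if $j<q$ and \emph{fast} if $j\ge q$. List the fast coordinates as $\zeta_1,\dots,\zeta_{n_f}$ in lexicographic order of $(k,j)$. Also put
\[
w=\col(z_{k,j}:\ j\le q),\qquad \Gamma(z)=\sum_{k}\sum_{j>q}\gamma_{k,j}(|z_{k,j}|).
\]

Let $\zeta_\nu=z_{k,j}$. An \emph{error of index $\nu$} is a function $e=\zeta_\nu-\lambda$, where $\lambda$ is linear in $z_{k,q},\dots,z_{k,j-1}$ (so $\lambda=0$ if $j=q$). Let $z^-$ consist of the slow coordinates and $\zeta_1,\dots,\zeta_{\nu-1}$, and let $z^+=\col(\zeta_{\nu+1},\dots,\zeta_{n_f})$. The basic operation drives $e$ and $z^+$ almost to zero while leaving $z^-$ almost unchanged.

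\begin{definition}\label{def:move}
An \emph{$(e,R,\epsilon)$-move} is a schedule on an interval $[0,\tau]$, $\tau\le\epsilon$, with compact support in $(0,\tau)$ and with $K_i=0$ for $i<k$, that has the following property. There is $N$ such that every trajectory on any $[t_0,t_1]\subset[0,\tau]$ with $|z(t_0)|\le R$ satisfies, for $t\in[t_0,t_1]$:
\begin{itemize}
\item[(M1)] $|z(t)|\le N$ and $\int_{t_0}^{t_1}\Gamma(z)\,dt\le\epsilon$;
\item[(M2)] $|z^-(t)-z^-(t_0)|\le\epsilon$, $\ |e(t)|\le|e(t_0)|+\epsilon$, and $|w(t)|\le|w(t_0)|+\epsilon$;
\item[(M3)] if $t_1=\tau$, then $|z^+(\tau)|\le|z^+(t_0)|+\epsilon$;
\item[(M4)] if $[t_0,t_1]=[0,\tau]$, then $|e(\tau)|\le\epsilon$ and $|z^+(\tau)|\le\epsilon$.
\end{itemize}
\end{definition}

The next two lemmas, proved in the Appendix, are the core of the design.

\begin{lemma}\label{lem:move}
Let the gains satisfy (S). For every $\rho$, every error $e$ and all $R,\epsilon>0$, an $(e,R,\epsilon)$-move exists.
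\end{lemma}

\begin{lemma}\label{lem:periodic}
Let the gains satisfy (S). There is a constant $C_0$, depending only on the chain lengths, with the following property. For every $\rho$ and $R\ge1$ there are a periodic schedule $K$ and $N,\mu_0>0$ such that every trajectory on any $[t_0,t_1]$ with $|\xi(t_0)|\le R$ satisfies
\begin{equation}\label{expo}
|\xi(t)|\le N\exp(-\mu_0(t-t_0))|\xi(t_0)|
\end{equation}
and, for every interval $I\subset[t_0,t_1]$ of length at most one,
\begin{equation}\label{budget}
\int_I\sum_{k,j}\gamma_{k,j}(|\xi_{k,j}|)\,dt\le G(R):=2+\sum_{k,j}\gamma_{k,j}(C_0R).
\end{equation}
\end{lemma}

The essential point is that $G(R)$ does not depend on $\rho$. This breaks the circular dependence between the size of the multipliers, the height of the peaks and the size of $x_0$.

Now let $\mathcal P$ be a uniform family and $R\ge1$. If (S) holds, choose $c_0$ such that
\begin{equation}\label{c0}
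|x_0|\le R\ \Rightarrow\ V_0(x_0)\le c_0,\qquad V_0(x_0)\ge c_0\ \Rightarrow\ \beta(|x_0|)\ge G(R),
\end{equation}
and apply Lemma~\ref{lem:periodic} with
\begin{equation}\label{rho}
\rho(s)=\sup\big\{|\delta(x)|:\ V_0(x_0)\le c_0+G(R)+1,\ |\xi|\le s,\ \text{plant in }\mathcal P\big\}.
\end{equation}
If (B) holds instead, apply Lemma~\ref{lem:periodic} with the $\rho$ of (B) and with all gains replaced by zero. In either case we obtain a schedule $K$ of some period $T$. The ideal control law is
\begin{equation}\label{ideal}
u^*(t,x)=-b(x)^{-1}\big[a(x)+K(t)\xi\big].
\end{equation}

\begin{remark}
A standard high-gain feedback that displaces $\xi_{k,q}$ in time $\theta$ makes $\xi_{k,q+i}$ of order $\theta^{-i}$ for a time of order $\theta$. The integral in (M1) is then small only for gains growing more slowly than $s^{1/i}$. In Lemma~\ref{lem:move} each coordinate has its own time scale, and this is why the threshold in (S) is linear growth at every depth. $\square$
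\end{remark}

\subsection{The Observer}
For $i=0,\dots,m$, let $L_i$ be the Lie derivative along the vector field of (\ref{plant}) with $u=\mathbf e_i$. For a word $\omega=i_1\cdots i_l$ in the letters $0,\dots,m$, of length $|\omega|=l\ge0$, put $Y_\omega(x)=L_{i_1}\cdots L_{i_l}y\in\R^m$. Let $Y(x)$ collect the $Y_\omega(x)$ with $|\omega|\le r_m$. Its dimension is $(m+1)^{r_m+1}-1$.

Call a function $F$ of the plant and of $x$ \emph{$l$-computable} if $F=P/Q$, where $P$ and $Q$ are polynomials in the entries of the $Y_\omega(x)$ with $|\omega|\le l$, their coefficients do not depend on the plant, and $1/Q$ is bounded on compact sets of $x$ uniformly over $\mathcal P$. The following lemma is the structure algorithm, read as a formula.

\begin{lemma}\label{lem:rational}
The entries of $\xi$, $a(x)$ and $b(x)^{-1}$ are $r_m$-computable.
\end{lemma}
\begin{pf}
Sums and products of $l$-computable functions are $l$-computable. So is the reciprocal of one, if that reciprocal is bounded on compact sets uniformly over $\mathcal P$. If $F$ is $l$-computable, then $L_iF$ is $(l+1)$-computable, because $L_iY_\omega=Y_{i\omega}$. Write $DF$ for the row with entries $(L_i-L_0)F$, $i=1,\dots,m$.

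Suppose that all $\xi_{k,j'}$ with $j'\le j$ are $(j-1)$-computable, as is true for $j=1$. For $r_i\le j$, the functions $a_i=L_0\xi_{i,r_i}$ and the rows $b_i=D\xi_{i,r_i}$ are then $j$-computable. Stack them as $\bar a$ and $\bar b$. For $r_k>j$, let $\bar\delta$ be the row of multipliers in the equation of $\xi_{k,j}$. Then $D\xi_{k,j}=\bar\delta\,\bar b$ and $L_0\xi_{k,j}=\xi_{k,j+1}+\bar\delta\,\bar a$, so
\[
\xi_{k,j+1}=L_0\xi_{k,j}-(D\xi_{k,j})\,\bar b^\top(\bar b\bar b^\top)^{-1}\bar a,
\]
where the last term is absent if $j<r_1$. The bounds on $b^{-1}$ keep $\det(\bar b\bar b^\top)$ away from zero on compact sets. Hence $\xi_{k,j+1}$ is $j$-computable. At $j=r_m$ the induction yields $\xi$, $a$ and $b$, and therefore $b^{-1}$.
\end{pf}

Let $\Omega\subset\R^n$ be a closed ball, to be fixed in Section~\ref{sec:ideal}. The closure of the set of all $Y(x)$, for $x\in\Omega$ and plants in $\mathcal P$, is compact, and the denominators in Lemma~\ref{lem:rational} do not vanish on it. Multiplying by a cutoff function, we obtain a smooth map $U(t,\eta)$, $T$-periodic in $t$ and compactly supported in $\eta$, such that for every plant in $\mathcal P$
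\begin{equation}\label{U}
U(t,Y(x))=u^*(t,x),\qquad x\in\Omega.
\end{equation}

It remains to estimate $Y(x)$. For a piecewise constant $\sigma:[0,1]\to\{0,\dots,m\}$, define the iterated integrals \cite{Fliess}
\[
E_\emptyset(s)=1,\qquad E_{\omega i}(s)=\int_0^sE_\omega(s')\,\mathbf 1_{\{\sigma(s')=i\}}\,ds'.
\]
The next lemma is a version of the known existence of universal inputs (cf.\ \cite{Sussmann}). A short proof is included in the Appendix.

\begin{lemma}\label{lem:probe}
There are a piecewise constant $\sigma$ and smooth functions $\psi_\omega$, compactly supported in $(0,1)$, such that for all words of length at most $r_m$ the integral $\int_0^1\psi_\omega E_{\omega'}\,ds$ equals $1$ if $\omega=\omega'$ and $0$ otherwise.
\end{lemma}

Let $h\in(0,1/4)$ be such that $T/h$ is an integer. Each cycle of length $h$ has three windows, in which the estimate is erased, renewed and used. Choose smooth $h$-periodic functions as follows, each with compact support in the indicated window of $[0,h]$.
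\begin{itemize}
\item On $(0,h^2)$: a function $\ell\ge0$ with $\exp(-\int_0^h\ell\,dt)=h^{2r_m+2}$.
\item On $(h^2,2h^2)$: the functions $\Psi_\omega(t)=h^{-2|\omega|-2}\psi_\omega(t/h^2-1)$, and a probing signal $p(t)\in\R^m$ with $|p|\le1$ that equals $\mathbf e_{\sigma(t/h^2-1)}$ outside a set of measure at most $h^{2r_m+2}$.
\item On $(2h^2,h)$: a function $\chi$ with values in $[0,1]$ that equals $1$ on $[3h^2,h-h^2]$.
\end{itemize}
The output feedback controller is
\begin{equation}\label{ctrl}
\begin{aligned}
\dot\eta_\omega&=-\ell(t)\eta_\omega+\Psi_\omega(t)\,y,\qquad|\omega|\le r_m,\\
u&=p(t)+\chi(t)\,U(t,\eta).
\end{aligned}
\end{equation}
It is smooth and $T$-periodic, it is the same for all plants in $\mathcal P$, and its order depends only on $m$ and $r_m$.

\section{Stability Analysis}
In Sections~\ref{sec:ideal}--\ref{sec:closed}, $\mathcal P$ is a uniform family satisfying (S) or (B), and $R\ge1$ is fixed.

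\subsection{Stability Analysis of the Ideal Closed Loop}\label{sec:ideal}

\begin{proposition}\label{prop:ideal}
There is $\beta^*\in\mathcal{KL}$ such that, for every plant in $\mathcal P$ and every $t_0$, each solution of (\ref{plant}), (\ref{ideal}) with $|x(t_0)|\le R$ exists for all $t\ge t_0$ and satisfies $|x(t)|\le\beta^*(|x(t_0)|,t-t_0)$.
\end{proposition}
\begin{pf}
Suppose first that (S) holds, and write $G=G(R)$. As long as $V_0\le c_0+G+1$, the $\xi$-component is a trajectory of (\ref{incl}) by (\ref{rho}), so (\ref{budget}) applies. Suppose $V_0>c_0$ at such a time $t$, and let $t'$ be the last earlier time at which $V_0=c_0$. By (\ref{iss}), (\ref{budget}) and (\ref{c0}),
\[
V_0(x_0(t))\le c_0-G\,(t-t')+G\,(t-t'+1)=c_0+G.
\]
Hence the level $c_0+G+1$ is never reached, and (\ref{expo}) holds on the whole interval of existence. Under (B), (\ref{expo}) holds there directly.

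By (\ref{iss}), the $x_0$-subsystem is ISS with respect to $\xi$, with estimates that depend only on $V_0$, $\beta$ and the gains. Together with (\ref{expo}), this gives boundedness, and the usual cascade estimate gives $\beta^*$ \cite[Theorem 4.19 and proof of Lemma 4.7]{Khalil}.
\end{pf}

We now fix $\Omega=\{x:|x|\le\beta^*(R,0)+1\}$, and with it the map $U$. Only $h$ remains to be chosen.

\subsection{Analysis of the Estimation Error}

\begin{proposition}\label{prop:est}
There is a constant $C$ such that the following holds for all sufficiently small $h$ and all plants in $\mathcal P$. If a solution of (\ref{plant}), (\ref{ctrl}) has $|\eta(t_0)|\le R$ and $x(t)\in\Omega$ on $[t_0,t_1]$, then $|\eta|\le R+Ch^{-2r_m}$ on $[t_0,t_1]$, and
\begin{equation}\label{L1}
\int_{t'}^{t''}|u(t)-u^*(t,x(t))|\,dt\le Ch\,(1+t''-t'),\qquad t_0\le t'\le t''\le t_1.
\end{equation}
\end{proposition}
\begin{pf}
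All constants below are independent of $h$, the plant and the solution. Since $U$ is bounded, $u$ and $\dot x$ are $O(1)$.

A probing window changes $\eta$ by $O(h^{-2r_m})$. Between two probing windows, $\eta$ is multiplied by $h^{2r_m+2}$. For small $h$ this proves the bound on $\eta$ by induction over the cycles. It also shows that $\eta=O(h^2)$ after every complete erasing window.

Consider a cycle that begins at or after $t_0$, and let $\bar t$ be the start of its probing window. If $F$ is any of the $Y_\omega$ and $s\in[0,1]$, the choice of $p$ gives
\[
F(x(\bar t+h^2s))=F(x(\bar t))+h^2\int_0^s(L_{\sigma(s')}F)(x(\bar t+h^2s'))\,ds'+O(h^{2r_m+2}).
\]
Iterating this identity, starting from $F=y$, yields
\[
y(\bar t+h^2s)=\sum_{|\omega|\le r_m}h^{2|\omega|}\,Y_\omega(x(\bar t))\,E_\omega(s)+O(h^{2r_m+2}).
\]
By Lemma~\ref{lem:probe}, at the end of the probing window
\[
\eta_\omega=O(h^2)+h^{-2|\omega|}\int_0^1\psi_\omega(s)\,y(\bar t+h^2s)\,ds=Y_\omega(x(\bar t))+O(h^2).
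\]
For the rest of the cycle $\eta$ is constant and $x(t)-x(\bar t)=O(h)$. Since $U$ is Lipschitz in $\eta$, (\ref{U}) gives $u-u^*=O(h)$ on the part $[3h^2,h-h^2]$ of the cycle. The other parts have total length $4h^2$, the initial incomplete cycle has length at most $h$, and on these $u-u^*=O(1)$. This proves (\ref{L1}).
\end{pf}

\subsection{Stability Analysis of the Closed-Loop System}\label{sec:closed}

\begin{theorem}\label{th:design}
Let $\mathcal P$ be a uniform family of systems (\ref{plant}) satisfying (S) or (B).
\begin{itemize}
\item[(i)] Given $R\ge1$ and $\epsilon>0$, the following holds for all sufficiently small $h$. For every plant in $\mathcal P$ and every $t_0$, each solution of (\ref{plant}), (\ref{ctrl}) with $|x(t_0)|\le R$ and $|\eta(t_0)|\le R$ exists and is bounded on $[t_0,\infty)$, and
\[
|x(t)-x^*(t)|\le\epsilon,\qquad |x(t)|\le\beta^*(|x(t_0)|,t-t_0)+\epsilon,\qquad t\ge t_0.
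\]
Here $x^*$ is the solution of (\ref{plant}), (\ref{ideal}) with $x^*(t_0)=x(t_0)$.
\item[(ii)] Each plant in $\mathcal P$ is semiglobally stabilizable by output feedback.
\end{itemize}
\end{theorem}
\begin{pf}
(i) We may assume $\epsilon<1$. Choose $\epsilon_1\in(0,\epsilon/3]$ with $\beta^*(\epsilon_1,0)\le\epsilon/3$, and $T_1>0$ with $\beta^*(R,T_1)\le\epsilon_1/2$. Put $t_i=t_0+iT_1$.

Suppose that $x$ has remained in $\Omega$ up to $t_i$ and that $|x(t_i)|\le R$. Let $x^i$ be the ideal solution through $(t_i,x(t_i))$. It satisfies $|x^i|\le\beta^*(R,0)$. On $\Omega$, the ideal vector field is Lipschitz in $x$ and the plant vector field is Lipschitz in bounded $u$, uniformly over $\mathcal P$. By (\ref{L1}) and Gronwall's inequality, $|x-x^i|\le C'h$ on $[t_i,t_{i+1}]$ as long as $x\in\Omega$, with $C'$ independent of $h$ and $i$. Take $C'h\le\epsilon_1/2$. Then $x$ cannot reach the boundary of $\Omega$ on this interval, and $|x(t_{i+1})|\le\epsilon_1\le R$.

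By induction, $x$ stays in $\Omega$ for all time, and $\eta$ is bounded by Proposition~\ref{prop:est}. On $[t_0,t_1]$ we have $|x-x^*|\le\epsilon_1/2$. For $t\ge t_1$ we have $|x|\le\epsilon/3+\epsilon_1/2$ and $|x^*|\le\epsilon_1/2$. This proves (i).

(ii) The Jacobian linearization at the origin has the form (\ref{plant}) with constant multipliers. Since $f_0(0,0,u)=0$, its first equation is $\dot x_0=F_0x_0+F_1\xi$, and $F_0$ is Hurwitz. The linearization is stabilizable: constant feedbacks $v_k=-\bar K_k\xi_k$ with $A_{r_k}-B_{r_k}\bar K_k$ Hurwitz give a block triangular Hurwitz matrix. It is also detectable: $y\equiv0$ forces $\xi_1\equiv0$ and $v_1\equiv0$, then $\xi_2\equiv0$ and $v_2\equiv0$, and so on. Hence some linear controller $\dot\varpi=A_c\varpi+B_cy$, $u=C_c\varpi$ stabilizes (\ref{plant}) locally exponentially. Choose $\epsilon$ so that its domain of attraction contains $\{|\col(x,\varpi)|\le3\epsilon\}$, and choose $h$ by (i).

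Run (\ref{ctrl}), together with $\dot\varpi=0$, from $t_0=0$, $\eta(0)=0$ and $\varpi(0)=0$, up to a positive multiple $T_2$ of $h$ with $\beta^*(R,T_2)\le\epsilon$. Then $|x(T_2)|\le2\epsilon$. For $t\ge T_2$ use
\[
\dot\eta=-\chi_1(t)\eta,\qquad\dot\varpi=\chi_1(t)(A_c\varpi+B_cy),\qquad u=\chi_1(t)C_c\varpi,
\]
where $\chi_1:\R\to[0,1]$ is smooth, vanishes for $t\le T_2$ and equals $1$ for $t\ge T_3>T_2$. The two laws join smoothly, because $\ell,\Psi_\omega,p,\chi$ vanish near $T_2$. If $T_3-T_2$ is small, then $|\col(x,\varpi)|\le3\epsilon$ at time $T_3$, and so $(x,\eta,\varpi)\to0$.

Finally, replace $t$ by $-\log\vartheta$, where $\dot\vartheta=-\vartheta$ and $\vartheta(0)=1$. For small $\vartheta>0$ the formulas for $\dot\eta$, $\dot\varpi$ and $u$ do not depend on $\vartheta$, so they extend smoothly to $\vartheta\le0$. The resulting time-invariant controller, with $x_c=\col(\eta,\varpi,\vartheta)$ and $x_c^\circ=\col(0,0,1)$, satisfies Definition~\ref{def:stab}.
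\end{pf}

\begin{remark}
Theorem~\ref{th:design} is a solvability result. The controller uses widely separated time scales, and no claim is made about its sensitivity to measurement noise. Under the hypotheses of \cite{WK}, the design given there is simpler, and it achieves exact convergence with neither a timer nor knowledge of the linearization. $\square$
\end{remark}

\subsection{Necessity of the Growth Condition}
The obstruction involves only four coordinates. In the next statement, $u_1$ and $s$ are both free inputs.

\begin{proposition}\label{prop:trap}
Let $g\ge0$ be continuous, with $|s|\le g(s)+s_1$ for all $s\in\R$ and some $s_1\ge0$. Consider
\begin{equation}\label{trap}
\begin{aligned}
\dot x_0&=-x_0+g(s),\qquad \dot x_1=x_2,\qquad\dot x_2=u_1,\\
\dot x_3&=s+(1+x_0^2)(1+x_1^2)(1+x_3^2)\,u_1,
\end{aligned}
\end{equation}
with arbitrary locally bounded measurable $u_1(\cdot)$ and $s(\cdot)$. If $x_1(0)\ge2s_1+30$ and $x_2(0)\ge3$, then $x_2(t)\ge2$ as long as the solution exists. In particular, the maximal solution is unbounded.
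\end{proposition}
\begin{pf}
Let $\varphi(\tau)=1/(1+\tau^2)$. We use $|\varphi'|\le\varphi\le1$, $|\tau|\varphi(\tau)\le1/2$ and $|\arctan\tau|\le2$. Put
\[
J_1=x_2-\varphi(x_1)\varphi(x_0)\arctan x_3,\qquad J_2=\varphi(x_1)\arctan x_0.
\]
The input $u_1$ cancels in $\dot J_1$, and almost everywhere
\begin{align*}
\dot J_1&=-\varphi(x_1)\varphi(x_0)\varphi(x_3)s-\big[\varphi'(x_1)\varphi(x_0)x_2+\varphi(x_1)\varphi'(x_0)(g(s)-x_0)\big]\arctan x_3\\
&\ge-\varphi(x_1)\big[3\varphi(x_0)g(s)+s_1+1+2|x_2|\big],\\
\dot J_2&\ge\varphi(x_1)\big[\varphi(x_0)g(s)-\tfrac12-2|x_2|\big].
\end{align*}
Thus the function $J=J_1+3J_2-(s_1+11)(\pi/2-\arctan x_1)$ satisfies
\[
\dot J\ge\varphi(x_1)\big[(s_1+11)x_2-8|x_2|-s_1-\tfrac52\big].
\]
The right-hand side contains neither input and is positive when $x_2\ge1$. Moreover, for $x_1\ge2s_1+30$,
\[
|J-x_2|\le8\varphi(x_1)+\frac{s_1+11}{x_1}\le\frac{s_1+15}{x_1}\le\frac12.
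\]
As long as $x_2\ge1$, both $x_1$ and $J$ increase, and so $x_2(t)\ge J(0)-\frac12\ge x_2(0)-1\ge2$. By continuity this holds on the whole interval of existence. Hence either the solution escapes in finite time or $x_1(t)\to\infty$.
\end{pf}

In words, braking $x_1$ pushes $x_3$ away. Bringing $x_3$ back through $s$ raises $x_0$, which enlarges the multiplier and makes further braking more costly. We can now state the main result.

\begin{theorem}\label{th:sharp}
Fix chain lengths $r_1\le\dots\le r_m$ and gains $\gamma_{k,j}$. Let $\mathcal S$ be the class of all systems (\ref{plant}) with these chain lengths that satisfy Assumption~\ref{ass} with these gains. The following are equivalent.
\begin{itemize}
\item[(a)] Every system in $\mathcal S$ is semiglobally stabilizable by output feedback.
\item[(b)] For every system in $\mathcal S$ and every initial state, some locally bounded measurable input produces a bounded solution on $[0,\infty)$.
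\item[(c)] $\displaystyle\liminf_{s\to\infty}\gamma_{k,j}(s)/s=0$ whenever $q<j\le r_k$.
\end{itemize}
\end{theorem}
\begin{pf}
Theorem~\ref{th:design} shows that (c) implies (a), and (a) clearly implies (b). Suppose (c) fails. Then there are $k$ and $j$ with $q<j\le r_k$, and $c_1,s_0>0$, such that $\gamma_{k,j}(s)\ge c_1s$ for $s\ge s_0$. Choose a smooth $g$ with $0\le g(s)\le|s|$, with $g(s)=0$ for $|s|\le s_0$, and with $g(s)=|s|$ for $|s|\ge s_1:=s_0+1$. Then $c_1g(s)\le\gamma_{k,j}(|s|)$ and $|s|\le g(s)+s_1$.

Let $i$ be a chain with $r_i=q$. Take $n_0=1$, $a=0$, $b=I$ and
\[
f_0=-x_0+g(\xi_{k,j}),\qquad\delta^i_{k,j}=(1+x_0^2)(1+\xi_{i,q-1}^2)(1+\xi_{k,j-1}^2),
\]
and let all other multipliers vanish. The multiplier $\delta^i_{k,j}$ is allowed in (\ref{plant}) because $r_i\le j-1$. The function $V_0=c_1(\sqrt{1+x_0^2}-1)$ satisfies
\[
\dot V_0\le-\frac{c_1x_0^2}{\sqrt{1+x_0^2}}+\gamma_{k,j}(|\xi_{k,j}|),
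\]
and $f_0=-x_0$ near the origin, so the system belongs to $\mathcal S$. The variables $(x_0,\xi_{i,q-1},\xi_{i,q},\xi_{k,j-1})$ obey (\ref{trap}) with inputs $u_i$ and $\xi_{k,j}$. By Proposition~\ref{prop:trap}, (b) fails.
\end{pf}

\begin{corollary}\label{cor}
All systems (\ref{plant}) that have chain lengths $r_1,\dots,r_m$ and satisfy Assumption~\ref{ass} are semiglobally stabilizable by output feedback if and only if $r_k\in\{1,r_m\}$ for every $k$. The smallest state dimension of a system (\ref{plant}) that satisfies Assumption~\ref{ass} and is not stabilizable in this sense is six.
\end{corollary}
\begin{pf}
Condition (c) holds for all choices of gains exactly when $r_m\le q$, that is, when every $r_k$ is $1$ or $r_m$. By Theorem~\ref{th:design}, a system that is not stabilizable violates both (S) and (B). It therefore has $r_m>q\ge2$ and $n_0\ge1$, so $n\ge6$. The system in the proof of Theorem~\ref{th:sharp} with $(r_1,r_2)=(2,3)$ has $n=6$.
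\end{pf}

\begin{remark}
Theorem~\ref{th:sharp} characterizes classes of systems. An individual system that violates (c) may still be stabilizable, for instance because it satisfies (B). $\square$
\end{remark}

\section{An Illustrative Example}
For $\alpha>0$, let $g_\alpha(s)=(1+s^2)^{\alpha/2}-1$ and consider the system with two inputs and two outputs
\begin{equation}\label{ex}
\begin{aligned}
\dot x_0&=-x_0+g_\alpha(\xi_{2,3}),\\
\dot\xi_{1,1}&=\xi_{1,2},\qquad\dot\xi_{1,2}=u_1,\\
\dot\xi_{2,1}&=\xi_{2,2},\qquad\dot\xi_{2,2}=\xi_{2,3}+\delta(x)u_1,\qquad\dot\xi_{2,3}=u_2,\\
y&=\col(\xi_{1,1},\xi_{2,1}),\qquad\delta(x)=(1+x_0^2)(1+\xi_{1,1}^2)(1+\xi_{2,2}^2).
\end{aligned}
\end{equation}
Its chain lengths $(2,3)$ are those of the example in \cite{WK}, and $q=2$. For every $\alpha$ the zero dynamics is $\dot x_0=-x_0$. Assumption~\ref{ass} holds with $V_0=\sqrt{1+x_0^2}-1$, $\gamma_{2,3}=g_\alpha$ and all other gains zero.

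If $\alpha<1$, then (S) holds and (\ref{ex}) is semiglobally stabilizable by output feedback. This remains true if $\delta$ is replaced by any smooth function of the whole state.

If $\alpha\ge1$, Proposition~\ref{prop:trap} applies with $s_1=1$. Whenever $y_1(0)\ge32$ and $\dot y_1(0)\ge3$, every input leaves $\dot y_1\ge2$ for as long as the solution exists. For $\alpha=2$ the system is polynomial. The failure does not rely on finite escape times. Indeed, take $\alpha=1$ and replace $b=I$ by $b=\diag(1/\delta,1)$. The set of trajectories is unchanged, and the drift and input vector fields become globally Lipschitz.

\begin{remark}
Inversion of (\ref{ex}) meets no singularity, since one integrator on $u_1$ gives a global vector relative degree $\{3,3\}$ with a decoupling matrix of determinant one. However, keeping $\ddot y_1\equiv1$ and $y_2\equiv0$ requires $\xi_{2,3}=-\delta(x)$, and then $\dot x_0\ge-x_0+|x_0|^{2\alpha}-1$. For $\alpha>1/2$ and large $x_0(0)$, the state escapes in finite time while all output derivatives remain bounded. The state bounds assumed in \cite{Liberzon,ZLiu,LMS} therefore fail. Thus the negative result for $\alpha\ge1$ does not conflict with those works, and the positive result for $1/2<\alpha<1$ is outside their scope even under state feedback. $\square$
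\end{remark}

\section{Conclusions}
For invertible systems in the normal form (\ref{plant}) with unrestricted multipliers, the strong and locally exponential minimum-phase property guarantees semiglobal output feedback stabilizability exactly when no chain length lies strictly between $1$ and $r_m$. For the other chain lengths, the guarantee holds precisely for those gains that are sublinear, along a sequence, in each coordinate deeper than $q$. Multipliers that are bounded uniformly in the internal state cause no obstruction. In all the positive cases, semiglobal practical stabilization needs only the chain lengths and a priori bounds on the plant.

\appendix

\subsection{Proof of Lemma~\ref{lem:move}}
We use downward induction on the index $\nu$ of $e=\zeta_\nu-\lambda$. Let $\zeta_\nu=z_{k,j}$. The move is a concatenation of pieces that depend on a small parameter $\theta>0$. Each piece has compact support inside its own interval, so the concatenation is smooth. The constants in $O(\cdot)$ may depend on $R$, $\lambda$, $\rho$, the gains and the chain lengths, but not on $\theta$, $t_0$ or the trajectory. All estimates are understood up to time $t_1$. When $v=0$, system (\ref{incl}) reads $\dot z=\tilde Az$ for a constant matrix $\tilde A$.

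\emph{{\bf Case} 1: $j=r_k$.} This includes the base case $\nu=n_f$. Choose $\Lambda\ge0$ with $|\lambda|\le\Lambda|z^-|$, and put $R'=(2\Lambda+1)R+1$. Let $1/\theta$ be an integer.

If $k<m$, then $\zeta_{\nu+1}=z_{k+1,q}$, and by induction there is a $(\zeta_{\nu+1},R',\theta^3)$-move $\mathsf M$. Started from $|z|\le R'$, it changes $(z^-,\zeta_\nu)$ by at most $\theta^3$. If it is run in full, it ends with $|z^+|\le\theta^3$. If it is entered midway, it ends with $|z^+|$ increased by at most $\theta^3$, by (M2) and (M3). If $k=m$, then $z^+$ is empty and $\mathsf M$ is omitted.

A \emph{pulse} $\mathsf P$ is an interval of length $\theta^3$ on which $v_k=-\phi(t)e$ and all other entries of $v$ vanish. Here $\phi\ge0$ is smooth, is supported inside the interval and has integral $\theta$. The proposed move is
\[
\mathsf M,\ \mathsf P,\ \mathsf M,\ \mathsf P,\ \dots,\ \mathsf P,\ \mathsf M,
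\]
with $\theta^{-2}$ pulses. Its duration is $O(\theta)$.

Call a time \emph{regular} if it equals $t_0$ or is not interior to a copy of $\mathsf M$. Suppose for the moment that $|z|\le R'$ at all regular times so far. The input $v_k$ enters only the equations of $\zeta_\nu$ and $z^+$. Hence, during a pulse,
\[
\dot z^-=O(1),\qquad\dot e=-\phi e+O(1),\qquad|\dot z^+|\le\rho(\kappa R')\,\phi\,|e|+O(1).
\]
A pulse thus changes $z^-$ by $O(\theta^3)$ and $z^+$ by $O(\theta)$, and it multiplies $e$ by $\exp(-\int\phi)$ up to an error $O(\theta^3)$. Extend $\phi$ by zero to the copies of $\mathsf M$. Summing over the $O(\theta^{-2})$ pieces gives
\begin{equation}\label{c1a}
z^-(t)=z^-(t_0)+O(\theta),\qquad e(t)=\exp\Big(-\int_{t_0}^t\phi\Big)e(t_0)+O(\theta).
\end{equation}
The changes of $z^+$ do not accumulate. At most one partial copy of $\mathsf M$ and one pulse precede the first complete copy of $\mathsf M$, and every complete copy resets $z^+$. So, at regular times,
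\begin{equation}\label{c1b}
|z^+(t)|\le|z^+(t_0)|+O(\theta),\qquad\text{and}\qquad z^+(t)=O(\theta)\ \text{ after a complete copy of }\mathsf M.
\end{equation}
Since $|e(t_0)|\le(\Lambda+1)R$ and $|\zeta_\nu|\le|e|+\Lambda|z^-|$, these estimates give $|z|\le(2\Lambda+1)R+O(\theta)$ at regular times. For small $\theta$ this is strictly less than $R'$. By continuity within the pulses and induction over the pieces, the supposition holds throughout.

It follows that $|z|$ is bounded by the larger of $R'$ and the constant $N$ of $\mathsf M$. Each piece contributes $O(\theta^3)$ to $\int\Gamma$, for a total of $O(\theta)$.

Next consider $w$ at regular times. An entry that belongs to $z^-$, or equals $\zeta_\nu=e$ (when $j=q$), is at most $|w(t_0)|+O(\theta)$ in modulus by (\ref{c1a}). An entry that belongs to $z^+$ obeys the same bound before the first complete copy of $\mathsf M$, by (M2) for $\mathsf M$ and the pulse estimate, and it is $O(\theta)$ afterwards. Inside a copy of $\mathsf M$, $|w|$ exceeds its value at entry by at most $\theta^3$. Hence $|w(t)|\le|w(t_0)|+O(\theta)$ at all times.

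Finally, $\int_0^\tau\phi=1/\theta$, so a complete run ends with $e=O(\theta)$ and $|z^+|\le\theta^3$. Together with (\ref{c1a}) and (\ref{c1b}), this proves (M1)--(M4) for small $\theta$.

\emph{{\bf Case} 2: $j<r_k$.} Now $\zeta_{\nu+1}=z_{k,j+1}$, and $e'=\zeta_{\nu+1}+e/\theta$ is an error of index $\nu+1$. Put $z^{++}=\col(\zeta_{\nu+2},\dots,\zeta_{n_f})$, and let $\theta^{-2}\ge R$. The proposed move has three stages:
\begin{enumerate}
\item an $(e',\theta^{-2},\theta^2)$-move;
\item an interval of length $\theta$ with $K=0$;
\item a $(\zeta_{\nu+1},\theta^{-2},\theta^2)$-move.
\end{enumerate}
Its duration is $O(\theta)$. If $t_0$ lies in stage 3, then (M1)--(M3) for that stage give the required estimates, with $O(\theta^2)$ in place of $\epsilon$. Otherwise, let $t'$ be the later of $t_0$ and the start of stage 2.

Stage 1 changes $z^-$, $\zeta_\nu$ and $e$ by $O(\theta^2)$. Since $\theta e'=e+\theta\zeta_{\nu+1}$, properties (M2) and (M3) of that stage give
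\begin{equation}\label{c2a}
|\theta e'(t')|\le|e(t_0)|+O(\theta),\qquad|z^{++}(t')|\le R+\theta^2.
\end{equation}
These bounds are immediate if $t'=t_0$. If $t_0=0$, we also have $|e'(t')|\le\theta^2$. Thus $\zeta_{\nu+1}(t')=O(1/\theta)$, and all other coordinates are $O(1)$ at $t'$.

In stage 2, $z(t)=z(t')+(t-t')\tilde Az(t')+O(\theta^2|z(t')|)$, and the last term is $O(\theta)$. Because $j+1>q$, the coordinate $\zeta_{\nu+1}$ enters only the equation of $\zeta_\nu$, where its coefficient is one. Hence every coordinate other than $\zeta_\nu$ changes by $O(\theta)$. With $s=(t-t')/\theta\in[0,1]$,
\begin{equation}\label{c2b}
e(t)=e(t')+s\,\theta\zeta_{\nu+1}(t')+O(\theta)=(1-s)\,e(t')+s\,\theta e'(t')+O(\theta).
\end{equation}
By (\ref{c2a}), $|e(t)|\le|e(t_0)|+O(\theta)$. If $t_0=0$, stage 2 ends with $s=1$ and $e=O(\theta)$. Throughout stage 2, $|\zeta_{\nu+1}|\le C/\theta$ with $C$ independent of $\theta$, and the other coordinates are $O(1)$. So this stage contributes at most
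\[
\theta\,\gamma_{k,j+1}(C/\theta)+O(\theta)
\]
to $\int\Gamma$.

For small $\theta$, stage 3 starts from $|z|\le\theta^{-2}$. It changes $z^-$ and $e$ by $O(\theta^2)$ and ends with $|z^+|\le\theta^2$. Stages 1 and 3 each add at most $\theta^2$ to $|w|$ and to $\int\Gamma$, and $|z|$ is bounded on them by their constants $N$. In stage 2, the only entry of $w$ that can change by more than $O(\theta)$ is $\zeta_\nu=e$, when $j=q$, and it is bounded by (\ref{c2b}). Hence $|w(t)|\le|w(t_0)|+O(\theta)$ at all times.

By (S), there is a sequence $\theta\to0$ along which $\theta\gamma_{k,j+1}(C/\theta)\to0$. A sufficiently small member of this sequence gives (M1)--(M4). \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:periodic}}
If $\xi$ is a trajectory of (\ref{incl}), then so is $s\xi$ for every $s\ge1$, because the equation is linear for a given $d$ and $\rho$ is nondecreasing. We refer to this as scaling. A trajectory that starts at zero stays at zero.

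\emph{{\bf Step} 1: Constants.} Write $z=\col(z_S,z_L)$, where $z_S$ collects the chains of length one. Let $\Pi$ set the fast coordinates to zero, and let $Q$ be the restriction of $\exp(\tilde A)\Pi$ to $z_L$. The vector $Qz_L$ depends only on the slow coordinates, and on those of each chain $Q$ acts as the matrix (\ref{deadbeat}). So $Q$ is nilpotent. Define
\[
\|z_L\|=\sum_{i\ge0}4^i|Q^iz_L|,\qquad\|z\|=\max\{|z_S|,\|z_L\|\},
\]
so that $\|Qz_L\|\le\|z_L\|/4$. Let $C_1=\max_{0\le t\le1}|\exp(\tilde At)|$, and let $C_2\ge1$ satisfy $|z|\le\|z\|\le C_2|z|$. These constants and $\kappa$ depend only on the chain lengths. Put
\[
R_1=C_2\big(C_1(\kappa R+1)+1\big),\qquad\epsilon=\frac1{4C_2(C_1+1)}.
\]

\emph{{\bf Step} 2: The schedule.} A period begins with a $(\zeta_1,R_1,\epsilon)$-move on $[0,\tau]$, which we call the reset. (If all $r_k=1$, take $\tau=0$.) The reset leaves $z_S$ unchanged. Entered at any time with $|z|\le R_1$, it ends with $|z|$ increased by at most $\epsilon$. Run in full, it ends with $|z(\tau)-\Pi z(0)|\le\epsilon$.

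Let $T=\tau+1$. On $[\tau,T]$, set $v_k=-\mu\phi_0(t)y_k$ if $r_k=1$, and $v_k=0$ otherwise. Here $\phi_0\ge0$ is smooth, is supported in $(\tau,T)$ and has integral one. Choose $\mu\in(0,\log2]$ so small that
\begin{equation}\label{coast}
|z(t)-\exp(\tilde A(t-t'))z(t')|\le\epsilon\qquad\text{whenever }\tau\le t'\le t\le T\text{ and }|z(t')|\le R_1+1.
\end{equation}
This is possible: as long as the inequality holds, $z$ and $d$ are bounded independently of $\mu$, so its left-hand side is $O(\mu)$. Extend the schedule with period $T$.

\emph{{\bf Step} 3: Contraction.} Suppose $\|z(0)\|=R_1$. Then $|z(T)-\exp(\tilde A)\Pi z(0)|\le(C_1+1)\epsilon$. Therefore
\[
\|z_L(T)\|\le R_1/4+1/4\le R_1/2,
\]
while $z_S(T)=\exp(-\mu)z_S(0)$ exactly. Hence $\|z(T)\|\le\exp(-\mu)\|z(0)\|$. By (M1) and (\ref{coast}), also $|z(t)|\le N_1\|z(0)\|$ on $[0,T]$ for some $N_1$. By scaling, both inequalities hold whenever $\|z(0)\|\le R_1$.

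Now let $|\xi(t_0)|\le R$, with $t_0$ arbitrary. Then $|z(t_0)|\le\kappa R$. By Step 2, $z$ is uniformly bounded up to the next multiple of $T$, and there $\|z\|\le R_1$. Iterating over periods gives $|\xi(t)|\le N_2\exp(-\mu(t-t_0)/T)$ for some $N_2$. Scaling to $|\xi(t_0)|=R$ turns this into (\ref{expo}).

\emph{{\bf Step} 4: The integral bound.} Along such a trajectory, $|w|\le R_1+1$ during resets, and $|z|\le C_1(R_1+1)+1$ outside them. Since $R\ge1$, there is $C_0$, depending only on the chain lengths, with $\kappa(C_1(R_1+1)+1)\le C_0R$. Thus $|\xi_{k,j}|\le C_0R$ at all times if $j\le q$, and outside resets if $j>q$. An interval of length at most one meets at most two resets, and on each of them $\int\Gamma\le\epsilon\le1$. This proves (\ref{budget}). \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:probe}}
Let $\mathcal T$ be the real algebra of polynomials in noncommuting variables $X_0,\dots,X_m$, with all monomials of degree above $r_m$ set to zero. Write $X_\omega=X_{i_1}\cdots X_{i_l}$. For a piecewise constant $\sigma$ on an interval $[0,s_0]$, $s_0>0$, the function $S(s)=\sum_{|\omega|\le r_m}E_\omega(s)X_\omega$ solves $\dot S=SX_{\sigma(s)}$ with $S(0)=1$. Let $\mathcal L\subset\mathcal T$ be the span of its values, and choose $\sigma$ and $s_0$ so that $\dim\mathcal L$ is maximal.

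Prolonging $\sigma$ cannot enlarge $\mathcal L$. Hence
\[
S(s_0)\exp(t_1X_{i_1})\cdots\exp(t_lX_{i_l})\in\mathcal L\qquad\text{for all }t_1,\dots,t_l\ge0.
\]
This expression is a polynomial in $t_1,\dots,t_l$, so its coefficients lie in $\mathcal L$. The coefficient of $t_1\cdots t_l$ is $S(s_0)X_\omega$. Thus $S(s_0)\mathcal T\subset\mathcal L$. The element $S(s_0)$ is invertible, being $1$ plus a nilpotent element, and so $\mathcal L=\mathcal T$. This means that the functions $E_\omega$ are linearly independent.

Rescaling time multiplies each $E_\omega$ by a nonzero constant, so we may take $s_0=1$. The linear map $\psi\mapsto(\int_0^1\psi E_\omega\,ds)_\omega$, defined on smooth functions with compact support in $(0,1)$, is onto. Otherwise a nontrivial combination of the continuous functions $E_\omega$ would be orthogonal to every such $\psi$, and hence zero. The $\psi_\omega$ are preimages of the unit vectors. \hfill$\square$

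\end{document}
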